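# The Sum-Rate-Distortion Function of Federated Gradient Aggregation with Non-IID Data, to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server needs only the global gradient, so aggregation is a CEO problem. Zhang, Tao and Wang gave its sum rate for independent gradient errors. Non-IID data add a drift that is correlated across devices. For $K$ devices and a Gaussian drift of rank $r$, with $2\le r\le K-2$, we prove that for almost every drift matrix

$$R_{\rm sum}(D)=\frac{K}{K-r}\,L+\Theta\!\left(L^{\frac{m}{m+1}}\right),\qquad L=\tfrac12\log\tfrac1D,\quad m=(r-1)(K-r-1).$$

An exactly unbiased code of block length one attains this rate. The converse covers all codes, linear or not, of every block length. The second term is therefore an intrinsic cost of aligning the drift, and no code comes within a constant of the cut-set bound. For every drift matrix in general position, we also give a necessary and sufficient condition for the first term to be attained. The main tool is a dimension-free entropy inequality for polynomial dilates.

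## I. Introduction

In FL, edge devices train a common model by repeatedly uploading gradients to a server. These uploads are redundant: they are correlated, and the server uses only one combination of them. Zhang, Tao and Wang [1] asked how many bits are needed once this redundancy is removed. They modelled each local gradient as the global gradient plus independent Gaussian noise, and adapted Oohama's solution of the CEO problem [2] to unbiased estimates.

With non-IID data the errors are not independent, because devices that hold similar classes drift in similar directions. For general Gaussian correlations, the known inner bounds use Berger–Tung coding [3] or lattices [4]. Constant-gap results exist for certain two- and three-encoder problems [5], [6]. With a drift of rank $r$, cancelling the drift by a single linear combination requires $r+1$ devices to send $L$ bits each. The cut-set bound asks for only $KL/(K-r)$ bits in total.

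This paper determines where the sum rate lies between these values. The contributions are as follows.

- *Sum-rate results.* For almost every drift matrix, we find the first-order term and the exact order of the second (Theorem 1). For every drift matrix in general position, we decide whether the cut-set bound is tight to first order (Theorem 2).
- *An entropy inequality.* If a random vector is nearly invariant under a few dilations, it is nearly invariant under every integer polynomial in them. The loss is linear in the degree and the logarithmic height, in any dimension (Theorem 3).
- *Communication efficiency.* We apply the results to label-skewed data and minibatch SGD.

Aggregation with drift resembles the repair of an MDS code, for which the same cut-set bound appears in [7]. Our code builds on monomial interference alignment [8], [9] and on the repair schemes of [10], [11]. The loss at rational coefficients parallels results for the interference channel [12], [13].

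The converse is the main novelty. The lower bounds on the cost of alignment in [14], [15] concern linear schemes. For nonlinear repair, [11] improves the cut-set bound by a term that does not grow with the symbol size, and [16] treats exact equality. We know of no earlier result giving the order of this cost for unrestricted codes.

## II. Federated Learning with Non-IID Data

### A. System Model

The data fall into $r+1$ classes, with loss functions $F^{(1)},\dots,F^{(r+1)}$ on $\mathbb R^P$. Device $k$ holds class $j$ in proportion $p_{kj}$. The objective is $F=\sum_j\pi_jF^{(j)}$ for a probability vector $\pi$. The local loss $F_k=\sum_jp_{kj}F^{(j)}$ then satisfies

$$\nabla F_k=\nabla F+\sum_{j=1}^r(p_{kj}-\pi_j)\big(\nabla F^{(j)}-\nabla F^{(r+1)}\big).\tag{1}$$

The sum is the drift of device $k$. Unlike minibatch noise, it does not shrink with the batch size.

### B. Convergence Rate

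Let $F$ be convex and $\gamma$-smooth on a convex domain of radius $\varrho$. Given unbiased gradient estimates with variance at most $D$ per coordinate, $T$ steps of projected SGD have expected error

$$O\big(\varrho\sqrt{PD/T}+\gamma\varrho^2/T\big)\tag{2}$$

by [17, Thm. 6.3]. As in [1], we therefore seek the least rate that delivers such an estimate.

## III. The CEO Problem with Correlated Drift

### A. Gradient Distribution

Following (1), we model one coordinate of the local gradients as

$$G_k=X_k+\sigma N_k,\qquad X_k=G+u_k^{\mathsf T}W,\qquad k=1,\dots,K.$$

The global gradient $G\in\mathbb R$ and the drift $W\in\mathbb R^r$, where $1\le r\le K-1$, are jointly Gaussian with mean zero and nonsingular covariance. The $N_k$ are standard Gaussian, independent of each other and of $(G,W)$.

The $K\times r$ drift matrix $U$, with rows $u_k^{\mathsf T}$, is known to all parties. We assume it is in *general position*: any $r$ rows of $U$ are linearly independent, and so are any $r+1$ rows of $[\mathbf 1\ U]$.

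Let $v$ be the shortest vector with $v^{\mathsf T}U=0$ and $v^{\mathsf T}\mathbf 1=1$. Without compression, the drift-free average $\bar G=\sum_kv_kG_k$ has error variance $\sigma^2\|v\|^2$. We consider distortions $D\ge2\sigma^2\|v\|^2$, and allow $\sigma=0$.

### B. Problem Formulation

Device $k$ observes $n$ independent copies $G_k^n$ and sends one prefix-free message $M_k$ of expected length at most $nR_k$. Shared and private randomness are allowed. The server outputs $\hat G^n$, subject to

$$\mathbb E[\hat G^n\mid G^n]=G^n,\qquad \tfrac1n\mathbb E\|\hat G^n-G^n\|^2\le D.$$

The function $R_{\rm sum}(D)$ is the infimum of $\sum_kR_k$ over all $n$ and all such codes. Logarithms are binary, and

$$\delta=\sqrt D,\qquad L=\log(1/\delta),\qquad q=K-r,\qquad m=(r-1)(q-1).$$

Constants may depend on $U$ and on the covariance of $(G,W)$. They never depend on $n$, $D$ or $\sigma$.

## IV. Sum-Rate Results

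We first put the model in a normal form. Write $u_{r+i}=-\sum_{k\le r}c_{ik}u_k$ for $1\le i\le q$. By general position, every $c_{ik}$ is nonzero. Factor

$$c_{ik}=a_i\lambda_{ik}b_k,\qquad a_i=\frac{c_{i1}}{c_{11}},\qquad b_k=c_{1k},\qquad \lambda_{ik}=\frac{c_{ik}c_{11}}{c_{i1}c_{1k}}.$$

Then $\lambda_{1k}=\lambda_{i1}=1$. The other $m$ cross-ratios form a vector $\lambda\in\mathbb R^m$. Setting $Y_k=b_kX_k$ for $k\le r$ and $Y_{r+i}=X_{r+i}/a_i$ gives

$$Y_{r+i}+\sum_{k\le r}\lambda_{ik}Y_k=\alpha_iG,\qquad \alpha_i=\frac1{a_i}+\sum_{k\le r}\lambda_{ik}b_k\neq0.\tag{3}$$

Our main result is the following.

**Theorem 1.** *Let $2\le r\le K-2$. For Lebesgue-almost every $U$ there are $c,C>0$ such that, for all sufficiently small $D$,*

$$\frac{K}{K-r}L+cL^{\frac m{m+1}}\ \le\ R_{\rm sum}(D)\ \le\ \frac{K}{K-r}L+CL^{\frac m{m+1}}.$$

*The upper bound is attained with $n=1$. The lower bound also holds for biased codes. If $r=1$ or $r=K-1$, then $R_{\rm sum}(D)=\frac K{K-r}L+O(\log L)$ for almost every $U$.*

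**Remark 1.** The smallest case is $K=4$, $r=2$, where $R_{\rm sum}(D)=2L+\Theta(\sqrt L)$. Without drift, the formula of [1] is $L+O(1)$ in our range of distortions.

The next theorem has no exceptional set.

**Theorem 2.** *Let $U$ be in general position. If $\alpha_1,\dots,\alpha_q$ are linearly independent over the field $\mathbb Q(\lambda)$, then $R_{\rm sum}(D)/L\to K/(K-r)$ as $D\to0$. Otherwise $\liminf R_{\rm sum}(D)/L>K/(K-r)$.*

**Remark 2.** If $r\le K-2$, every rational $U$ in general position falls in the second case.

Both converses rest on one inequality. A *pair* is a random vector $X\in\mathbb R^n$ with finite second moment, together with side information $A$. We write $h(X)$ for the conditional differential entropy $h(X\mid A)$. The pair $X\oplus Y$ is the sum of independent copies of two pairs, with both side informations retained. When $h(Y)$ is finite, put

$$[X:Y]=h(X\oplus Y)-h(Y)\ \ge 0.$$

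This is the information about $X$ that survives the additive noise $Y$.

The *size* of an integer polynomial $f$ is $t(f)=1+\deg f+\log\|f\|_1$, where $\|f\|_1$ is the sum of the absolute values of its coefficients. We set $t(0)=1$.

**Theorem 3.** *Let $Z$ be a pair with finite entropy, and let $\lambda_1,\dots,\lambda_m$ be nonzero reals. Every $f\in\mathbb Z[x_1,\dots,x_m]$ satisfies*

$$[f(\lambda)Z:Z]\ \le\ 8\,t(f)\Big(3[Z:Z]+\sum_{j=1}^m[\lambda_jZ:Z]\Big).$$

**Remark 3.** Applying the standard sumset rules [18] one coefficient at a time gives a factor of order $t(f)^{m+1}$. That yields no growing term in Theorem 1. For $m=0$, Theorem 3 is an entropy form of Bukh's bound [19]. The square root in Remark 1 also occurs in Conlon and Lim's theorem on transcendental dilates [20], but a bound of that type gives $\sqrt{nL}$ where we need $n\sqrt L$. Our proof combines the minimization idea of Petridis [21] with the fibring inequality of Gowers, Green, Manners and Tao [22]. Related arguments appear for subspaces in [14] and for iterated sums in [23].

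The converse runs as follows. In a code near the cut-set bound, the quantization cells are nearly invariant under the cross-ratios. Polynomials of size $O(L^{1/(m+1)})$ in these ratios approximate any fixed real number to within $\delta$. By Theorem 3, a very small excess rate would make the cells nearly invariant under any fixed dilation, and then one message would be redundant. The appendices contain the full proofs.

## V. Communication Efficiency of Federated Learning

### A. Label-Skewed Data

**Corollary 1.** *Let $2\le r\le K-2$ and $U_{kj}=p_{kj}-\pi_j$. Suppose the class proportions have a joint density, as in a Dirichlet split. Then Theorem 1 holds almost surely, both for fixed $\pi$ and for $\pi=\sum_k\omega_kp_k$ with fixed positive weights summing to one.*

*Proof.* For fixed $\pi$, the matrix $U$ has a density. In the second case, $U$ has a density on the subspace $\omega^{\mathsf T}U=0$. Any $K-1$ rows are unconstrained there, so general position holds almost surely. The proof of Theorem 1 needs only this and condition (6) of Appendix B.

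The constraint reads $b_k=\omega_k/\sum_i\omega_{r+i}\lambda_{ik}a_i$, and leaves $\lambda,a_2,\dots,a_q$ free. Fix $\lambda$ outside the null set in the proof of Lemma 1, and let $a_1$ vary too. By (3), $\omega_{r+i}\alpha_i=\partial\phi/\partial a_i$, where

$$\phi(a)=\sum_i\omega_{r+i}\ln|a_i|+\sum_{k\le r}\omega_k\ln\Big|\sum_i\omega_{r+i}\lambda_{ik}a_i\Big|.$$

The Hessian of $\phi$ is negative definite. Hence $a\mapsto\alpha$ is a local diffeomorphism, homogeneous of degree $-1$. The vectors $\alpha$ that violate (6) form a null cone. Its preimage is also a null cone, so it meets $\{a_1=1\}$ in a null set. ∎

With 10 classes and 100 devices, the sum rate is $\frac{100}{91}L\,\big(1+\Theta(L^{-1/721})\big)$. In general, coming within a factor $1+\eta$ of the cut-set bound requires a resolution of order $\eta^{-(m+1)}$ bits, however large the model dimension is.

### B. Comparison with Berger–Tung Coding

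The Gaussian Berger–Tung scheme of [1], [3] adds independent Gaussian test noise at each device. Let $s$ be the $(r+1)$-st smallest total noise variance. Reveal the $X_k$ of the $r$ least noisy devices to the server. The reciprocal of its error variance is then still at most $C(1+1/s)$, so $s=O(D)$.

Thus $r+1$ linearly independent $X_k$ are described to accuracy $O(\delta)$, which costs at least $(r+1)L-O(1)$ bits. For $K=2r$, the optimal rate is $(2+o(1))L$ for almost every $U$.

### C. Minibatch SGD

The code of Appendix D is unbiased with variance at most $D$ for every fixed $G\in[-1,1]$ and every fixed $W$. It can therefore be applied coordinatewise inside SGD whenever $\|\nabla F\|_\infty\le1$, without a prior on the gradient. Under the noise model of Section III and the hypotheses of Corollary 1, it attains (2) with

$$TP\Big(\frac K{K-r}L+O\big(L^{m/(m+1)}\big)\Big)$$

expected uplink bits. Our converse applies to each aggregation round separately. It does not cover schemes that exploit memory across rounds.

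## VI. Conclusion

For almost every low-rank drift, the sum rate of gradient aggregation meets the cut-set bound to first order. When the drift has $m\ge1$ free cross-ratios, the excess has order exactly $L^{m/(m+1)}$, and long blocks cannot reduce this order. The constant in this term, the first-order rate at rational $U$, and the effect of interaction remain open.

## Appendix A: Proof of Theorem 3

We use four standard rules (see [18]).

- **(R1)** $[\mu X:\mu Y]=[X:Y]$ for $\mu\ne0$, and $[X:Y\oplus Y']\le[X:Y]$. By telescoping, $h(Y\oplus X_1\oplus\dots\oplus X_N)\le h(Y)+\sum_i[X_i:Y]$.
- **(R2)** $[X:Y]\le[X:Z]+[Z:Y]$.
- **(R3)** For arbitrarily dependent pairs $X_i$, we have $[\sum_iX_i:\bigoplus_iY_i]\le\sum_i[X_i:Y_i]$. In particular, $h(\sum_iX_i)\le h(\bigoplus_iY_i)+\sum_i[X_i:Y_i]$.
- **(R4)** $[-Z:Z]\le2[Z:Z]$.

Rule (R1) is scaling and data processing. Rule (R2) follows from $h(X\oplus Y)\le h(X\oplus Z\oplus Y)$ and (R1). For (R3), reveal each $X_i+Y_i$ separately and use subadditivity of entropy. For (R4), independent copies satisfy

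$$h(Z-Z')+h(Z'')\le h(Z-Z',Z+Z'')=h(Z+Z'',Z'+Z'')\le2h(Z\oplus Z).$$

Assume $f\ne0$. Put $N=\|f\|_1$ and $s=\deg f+1+\lceil2\log N\rceil$, so that $s\le2t(f)$. Let $\Lambda$ be the list $(1,-1,\lambda_1,\dots,\lambda_m)$, and define

$$\partial X=\sum_{\mu\in\Lambda}[\mu X:X],\qquad \Psi(X)=\partial X-\frac{h(X)}s.$$

By (R4), it suffices to prove $[f(\lambda)Z:Z]\le4s\,\partial Z$.

*Step 1: fibring.* Take independent pairs $X,V$ of finite entropy. Let $X^\flat$ be $X$ with its side information enlarged by $\Sigma=X+V$ and by the side information of $V$. The chain rule gives $h(X)+h(V)=h(\Sigma)+h(X^\flat)$.

With primes denoting independent copies, and conditioning on all side information,

$$\begin{aligned}h(X+\mu X')+h(V+\mu V')&=h(\Sigma+\mu\Sigma')+h(X+\mu X'\mid\Sigma+\mu\Sigma')\\&\ge h(\Sigma+\mu\Sigma')+h(X+\mu X'\mid\Sigma,\Sigma').\end{aligned}$$

Summing over $\mu\in\Lambda$, we obtain

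$$\Psi(X\oplus V)+\Psi(X^\flat)\le\Psi(X)+\Psi(V).\tag{4}$$

*Step 2: a minimal refinement.* A *refinement* of $Z$ is the same vector with additional side information and finite entropy. On refinements, $\Psi\ge-h(Z)/s$. Choose a refinement $X$ with $\Psi(X)\le\Psi(Z)$ and with $\Psi(X)$ within $\epsilon$ of the infimum. Put $J=h(Z)-h(X)\ge0$. Then $\partial X+J/s\le\partial Z$.

Dilation by $\mu\neq0$ changes $\Psi$ by the same constant for all pairs. Hence $\mu X$ is also within $\epsilon$ of minimal among its own refinements. Applying (4) to $\mu X$ gives

$$\Psi(V\oplus\mu X)\le\Psi(V)+\epsilon\quad\text{for every }V\text{ and every }\mu\ne0.\tag{5}$$

*Step 3: growth.* Let $V_0=X$ and $V_{i+1}=V_i\oplus\bigoplus_{\mu\in\Lambda}\mu V_i$. Then $V_i$ is a sum of $(m+3)^i$ independent dilates of $X$, one of which is $X$ itself. By (5), $\Psi(V_i)\le\Psi(X)+\epsilon'$ for $i\le s$, where $\epsilon'=(m+3)^s\epsilon$.

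Put $g_i=h(V_i)-h(X)$. By (R1),

$$g_{i+1}-g_i\le\partial V_i\le\partial X+g_i/s+\epsilon'.$$

Since $g_0=0$ and $(1+1/s)^s-1<2$, it follows that $g_s\le2s(\partial X+\epsilon')$.

*Step 4: absorbing the polynomial.* Write $f(\lambda)=\mu_1+\dots+\mu_N$ as a sum of signed monomials, with repetitions. The summands of $V_s$ are indexed by words of length $s$ in the letters $1,1,-1,\lambda_1,\dots,\lambda_m$. So each signed monomial of degree at most $\deg f$ occurs at least $2^{s-\deg f-1}\ge N^2$ times.

We can therefore assign to each $\mu_l$ its own $N$ summands of the form $\mu_lX$. Let $X^{\oplus j}$ denote a sum of $j$ independent copies of $X$. By (R1) and (R3),

$$[f(\lambda)X:V_s]\le N[X:X^{\oplus N}]\le\sum_{j=1}^N[X:X^{\oplus j}]=h(X^{\oplus(N+1)})-h(X)\le g_s.$$

The last step holds because $V_s$ contains at least $2^s\ge N+1$ undilated copies of $X$. Consequently,

$$h(f(\lambda)X\oplus X)\le h(f(\lambda)X\oplus V_s)\le h(X)+2g_s.$$

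Removing the additional side information from the two copies raises the left side by at most $2J$. Hence

$$[f(\lambda)Z:Z]\le2g_s+J\le4s(\partial X+\epsilon')+J\le4s(\partial Z+\epsilon').$$

Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B: Two Diophantine Lemmas

We use Mikhailov's theorem [24]: *for almost every $\lambda\in\mathbb R^m$ there is $C$ such that $|f(\lambda)|\ge2^{-Ct(f)^{m+1}}$ for all nonzero $f\in\mathbb Z[x_1,\dots,x_m]$.* For $m=0$ the statement is trivial.

**Lemma 1.** *For almost every $U$ there is $C$ such that*

$$\Big|\sum_{i=1}^q\alpha_if_i(\lambda)\Big|\ge2^{-Ct^{m+1}}\tag{6}$$

*for all $t\ge1$ and all integer polynomials $f_1,\dots,f_q$ of size at most $t$, not all zero.*

*Proof.* Fix $\lambda$ as in Mikhailov's theorem, and restrict $\alpha$ to a bounded box. There are $2^{O(t^{m+1})}$ tuples of size at most $t$. Each has $\max_i|f_i(\lambda)|\ge2^{-O(t^{m+1})}$. So the $\alpha$ violating (6) at a given integer $t$ have measure at most $2^{(O(1)-C)t^{m+1}}$, which is summable for large $C$.

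By Borel–Cantelli, almost every $\alpha$ has only finitely many violations. For almost every $\alpha$, none of the sums vanishes. Enlarging $C$ then gives (6).

Finally, the map $U\mapsto(\lambda,\alpha)$ is a submersion: in (3), $b_1$ controls $\alpha_1$, and $a_i$ controls $\alpha_i$ for $i\ge2$. Null sets therefore pull back to null sets. ∎

**Lemma 2.** *Assume (6) and $m\ge1$, and fix $\beta\in\mathbb R$. For each $L\ge1$ there is an integer polynomial $f$ of size $O(L^{1/(m+1)})$ with $|f(\lambda)-\beta|\le2^{-L}$.*

*Proof.* Consider polynomials with every exponent below $t$ and coefficients in $\{0,\dots,2^t-1\}$. There are $2^{t^{m+1}}$ of them, and their values lie in an interval of length $2^{O(t)}$. By pigeonhole and (6), for every $t\ge t_0$ there is $f_t$ of size $O(t)$ with

$$2^{-C_1t^{m+1}}\le|f_t(\lambda)|\le2^{-t^{m+1}/2}.$$

Given $s\ge1$, start with $x=s$. While $x\ge C_2:=C_1t_0^{m+1}$, take $t=\lfloor(x/C_1)^{1/(m+1)}\rfloor$ and replace $x$ by $x+\log|f_t(\lambda)|$. The value $x$ stays nonnegative and shrinks by at least a fixed factor at each step. Size is subadditive under products. So the product $\Pi_s$ of the chosen polynomials has size $O(s^{1/(m+1)})$, and

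$$2^{-s}\le|\Pi_s(\lambda)|\le2^{C_2-s}.$$

Now start from $\beta$. For $s=1,\dots,\lceil L+C_2\rceil$, subtract the nearest integer multiple of $\Pi_s(\lambda)$. The integers used are bounded, and the final remainder is at most $2^{-L}$. The sum of the subtracted polynomials has size $O(L^{1/(m+1)}+\log L)$, as required. ∎

## Appendix C: The Converses

**Proposition 1.** *Let $U$ be in general position and $D\le1$. Every code with distortion $D$, biased or not, has excess $\Gamma:=\sum_kR_k-KL/q\ge-C$.*

*Moreover, fix a nontrivial relation $\sum_k\beta_kY_k=0$. Suppose each $\beta_k$ is within $\delta$ of $f_k(\lambda)$ for an integer polynomial $f_k$ of size at most $t$. Then*

$$L\le Ct\,(1+\max(\Gamma,0)),$$

*where $C$ may also depend on $\beta$.*

*Proof.* Let $\Omega$ contain all the coding randomness and the noises $N_k^n$. Then $M_k$ is a function of $(Y_k^n,\Omega)$. We condition on $\Omega$ throughout and drop the superscript $n$. The symbol $M_{-k}$ denotes all messages except $M_k$.

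Put $\ell=nL/q$ and $\varepsilon=n(1+\max(\Gamma,0))$. Write $x\lesssim y$ for $x\le y+O(\varepsilon)$, and $x\approx y$ when both directions hold.

*Step 1: the messages are nearly independent.* Let $T$ be a set of $r$ devices. By general position, $h(G\mid Y_T)\ge-O(n)$. The distortion constraint gives

$$\sum_{k\notin T}H(M_k)\ge H(M_{T^c}\mid Y_T)\ge I(G;M\mid Y_T)\ge q\ell-O(n).\tag{7}$$

Averaging over $T$ proves $\Gamma\ge-C$.

The average of the left side of (7) is at most $q\ell+\varepsilon$, so each such sum is $\approx q\ell$. Comparing sets that differ in one element gives $H(M_k)\approx\ell$ for every $k$.

Now (7) implies $H(M_k\mid Y_T,M_{-k})\gtrsim\ell$ for $k\notin T$. For any $j\ne k$ we may choose $T\ni j$. The chain rule then gives $H(M_{-j}\mid Y_j)\gtrsim(K-1)\ell$, and therefore

$$I(Y_j;M_{-j})\lesssim0.\tag{8}$$

Let $\tilde Y_k=Y_k+\delta E_k$, where the $E_k$ are fresh independent standard Gaussian vectors. Put $T_i=\{1,\dots,r,r+i\}$ and $\tilde G_i=\tilde Y_{r+i}+\sum_{k\le r}\lambda_{ik}\tilde Y_k$. By (3), $\alpha_i\hat G$ estimates $\tilde G_i$ with distortion $O(D)$. Hence

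$$h(\tilde G_i\mid M_{T_i})\le h(\tilde G_i\mid M)+H(M_{T_i^c})\lesssim-q\ell+(q-1)\ell=-\ell.\tag{9}$$

*Step 2: the cells are nearly invariant.* The vector $Y_{T_i}$ has nonsingular covariance. So we can write $Y_{T_i}=S_i+\xi_i$, where $S_i$ and $\xi_i$ are independent Gaussians and $\xi_i$ is white with a fixed small variance. Generate the $S_i$ conditionally independently given $(G,W)$, and independently of $\Omega$ and the $E_k$. Then $S=(S_1,\dots,S_q)$ satisfies $I(G,W;S)=O(n)$.

Let $Z_k$ be the pair $\tilde Y_k$ with side information $M_k$. A subscript $i$ on $h$ or on a bracket means that we use the conditional laws given $(S_i,\Omega)$ and then average. A subscript $*$ means the same with $(S,\Omega)$. We have

$$h_i(Z_k)\ge h_*(Z_k)\ge h(\tilde Y_k)-I(G,W;S)-H(M_k)\gtrsim-\ell.\tag{10}$$

Fix $i$ and $k\le r$, and put $A=\lambda_{ik}Z_k$ and $B=Z_{r+i}$. Given $(S_i,\Omega)$, the pairs indexed by $T_i$ are independent. Dropping independent summands in (9) gives $h_i(A\oplus B)\lesssim-\ell$. With (10), this yields $[A:B]_i\lesssim0$ and $[B:A]_i\lesssim0$.

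To pass to the common conditioning $S$, draw $A$ and $B$ independently given $(S,\Omega)$. Given only $(S_i,\Omega)$, they are dependent but have the correct marginal laws. Conditioning reduces entropy, so (R3) gives

$$h_*(A\oplus B)\le h_i(B\oplus A)+[A:B]_i+[B:A]_i\lesssim-\ell.\tag{11}$$

Write $A\sim B$ if $[A:B]_*$ and $[B:A]_*$ are both $O(\varepsilon)$. This relation is preserved by dilation, by (R1), and is transitive, by (R2). Equations (10) and (11) show that $\lambda_{ik}Z_k\sim Z_{r+i}$ for all $i$ and all $k\le r$.

Put $Z=Z_1$. Since $\lambda_{1k}=\lambda_{i1}=1$, we conclude that

$$Z_k\sim Z\ \ (1\le k\le K),\qquad \lambda_{ik}Z\sim Z,\qquad h_*(Z)\approx-\ell.\tag{12}$$

*Step 3: invariance under $\beta_k$.* Apply Theorem 3 for each value of $(S,\Omega)$ and average. By (12), $[f_k(\lambda)Z:Z]_*=O(t\varepsilon)$.

Let $\theta=\beta_k-f_k(\lambda)$, so $|\theta|\le\delta$. The pair $Z$ has the independent summand $\delta E_1$. By (R1) and the Gaussian entropy bound, $[\theta Z:Z]_*\le[\theta Z:\delta E_1]_*=O(n)$. Applying (R3) with noise $Z\oplus Z$ gives

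$$[\beta_kZ:Z]_*\le[f_k(\lambda)Z:Z]_*+[\theta Z:Z]_*+[Z:Z]_*=O(t\varepsilon).$$

By (R2) and (12), also $[\beta_kZ_k:Z]_*=O(t\varepsilon)$.

*Step 4: comparing two bounds.* Choose $j$ with $\beta_j\ne0$, and put $V=\sum_{k\ne j}\beta_k\tilde Y_k$. By (R3), (R1) and (12),

$$h(V\mid M_{-j},S)\le h_*(Z^{\oplus(K-1)})+\sum_{k\ne j}[\beta_kZ_k:Z]_*\le-\ell+O(t\varepsilon).$$

On the other hand, $V$ equals $-\beta_jY_j$ plus independent noise. By (8),

$$h(V\mid M_{-j},S)\ge h(V)-I(Y_j;M_{-j})-I(G,W;S)\ge-O(\varepsilon).$$

Thus $\ell=O(t\varepsilon)$, which is the claim. ∎

**Converse of Theorem 1.** If $m=0$, use $\Gamma\ge-C$. If $m\ge1$, then $K>r+1$, so a nontrivial relation exists. Lemmas 1 and 2 allow $t=O(L^{1/(m+1)})$ in Proposition 1. Hence $\Gamma\ge cL^{m/(m+1)}$ for small $D$. ∎

**Converse of Theorem 2.** The bound $\Gamma\ge-C$ always holds. Suppose the $\alpha_i$ are dependent over $\mathbb Q(\lambda)$. Clearing denominators gives $\sum_if_i(\lambda)\alpha_i=0$, with some $f_i(\lambda)\ne0$. The same combination of the equations (3) is a nontrivial relation among the $Y_k$ with coefficients in $\mathbb Z[\lambda]$. Proposition 1 applies with $t=O(1)$, and gives $\Gamma\ge cL$ for small $D$. ∎

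## Appendix D: Achievability

The code has block length one. It first produces a coarse estimate $\tilde G$ and then corrects it to an unbiased one.

After a common rescaling of the $Y_k$, assume $|\alpha_i|\le1$. Device $k$ forms $Y'_k$ from $G_k$ just as $Y_k$ is formed from $X_k$. Then (3) holds for the $Y'_k$ with additive Gaussian errors $e_i$ of variance $O(D)$.

Put $A=C_3\sqrt L$ and $\zeta=A\delta$. For a large constant $C_3$, the event

$$\mathcal E=\{|G|\le A,\ \max_i|e_i|\le\zeta\}$$

fails with probability at most $\delta^{10}$. Write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer.

### 1) One stage

A *stage* consists of reals $\mu_1,\dots,\mu_d$ and $\nu_1,\dots,\nu_{d'}$, and integers $B\ge1$ and $Q\ge2$. We require each $\lambda_{ik}\mu_a$ to be an integer combination of the $\nu_b$ whose coefficients have absolute sum at most $B$. Put $\mu_*=\max_a|\mu_a|$ and

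$$\rho=\min\Big\{\Big|\sum_{i,a}z_{ia}\alpha_i\mu_a\Big|:\ z\in\mathbb Z^{qd},\ 0<\|z\|_\infty<Q\Big\}.$$

We also require $\rho>0$.

The stage uses a frequency $\theta\in[0,1/(16Q\mu_*\zeta)]$. Device $k$ sends each $\theta\nu_bY'_k\bmod1$, rounded to a multiple of $1/(8(r+1)BQ)$.

By taking integer combinations as in (3), the server cancels the drift. On $\mathcal E$ it obtains every $\theta\alpha_i\mu_aG\bmod1$ to within $1/(8Q)$, since rounding and noise each contribute at most $1/(16Q)$.

Define the *cost* per device, the *strength* and the *threshold* of the stage as

$$d'\lceil\log(8(r+1)BQ)\rceil,\qquad \Delta=qd\log(Q/3)-1,\qquad \tau=\log(16\mu_*Q^{qd+1}/\rho).$$

A positive integer $u$ *survives* the stage if $\|\theta\alpha_i\mu_au\zeta\|_{\mathbb T}\le1/(2Q)$ for all $i,a$.

**Lemma 3.** *If $\theta$ is uniform on its interval and $\log u\ge\tau$, then $u$ survives with probability at most $2^{-\Delta}$.*

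*Proof.* The Fejér kernel $\Phi(x)=\sum_{|z|<Q}(1-|z|/Q)e^{2\pi\mathrm izx}$ is nonnegative, and its coefficients sum to $Q$. It is at least $Q/3$ when $\|x\|_{\mathbb T}\le1/(2Q)$.

The variable $\theta u\zeta$ is uniform on an interval of length at least $Q^{qd}/\rho$. So in the expansion of $\prod_{i,a}\Phi(\theta\alpha_i\mu_au\zeta)$, each nonconstant exponential has mean at most $Q^{-qd}$ in absolute value. The product therefore has mean at most 2. Markov's inequality gives the bound $2(3/Q)^{qd}$. ∎

### 2) Combining stages

Suppose a family of stages satisfies, for some constant $x_0$,

$$\sum_{\text{stages with }\tau\le x}\Delta\ \ge\ \min(2x,L+2)+2\qquad\text{for all }x\ge x_0.\tag{13}$$

Choose the frequencies independently. By Lemma 3, the expected number of integers in $[2^{x_0},2^{L+2}]$ that survive all stages is at most

$$\tfrac14\sum_{u\le2^{L+2}}\big(u^{-2}+2^{-L-2}\big)<1.$$

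Fix frequencies for which there are none.

Let $\tilde G$ be the smallest point of $[-A,A]$ that matches all the computed phases to within their tolerances $1/(8Q)$. If no point does, set $\tilde G=0$. On $\mathcal E$, the point $G$ matches. The integer nearest to $|\tilde G-G|/\zeta$ is at most $2^{L+2}$, and it is either zero or survives every stage. Hence $|\tilde G-G|=O(\zeta)$ on $\mathcal E$.

Applying Cauchy–Schwarz on the complement of $\mathcal E$, we get

$$\mathbb E|\tilde G-\bar G|^4=O(L^2\delta^4).\tag{14}$$

*Stages for Theorem 1.* For $t=4,8,16,\dots$, define a stage of order $t$ as follows. The $\mu_a$ are the monomials in $\lambda$ with all exponents below $t$. The $\nu_b$ are those with all exponents at most $t$. Take $B=1$ and $Q=2^t$.

Then $d=t^m$ and $d'=(t+1)^m$. Using (6) to bound $\rho$, we have

$$\tfrac14t^{m+1}\le\Delta_t\le qt^{m+1},\qquad \tau_t\le C_4t^{m+1},\qquad \text{cost}=\Delta_t/q+O(t^m).$$

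Fix a large constant $N_0$. Take $N_0$ stages of each order up to $t_*$, where $t_*$ is the largest order that keeps the total strength at most $L$. Then $t_*=\Theta(L^{1/(m+1)})$.

Add further stages greedily, from order $t_*$ downward, keeping the total strength at most $L+4$. Finish with one more stage of order 4. Consecutive strengths have bounded ratio, so each order is used $O(1)$ times. The total strength lies between $L+4$ and $L+O(1)$.

We check (13) with $x_0=C_44^{m+1}$. If $x\ge C_4t_*^{m+1}$, all stages count. Otherwise, let $t$ be the largest order with $C_4t^{m+1}\le x$. Its stages contribute at least $N_0x/(2^{m+3}C_4)$, which exceeds $2x+2$ for large $N_0$.

The total cost per device is $L/q+O(\sum_{t\le t_*}t^m)$, with the sum over powers of two. The error term is $O(L^{m/(m+1)})$ if $m\ge1$, and $O(\log L)$ if $m=0$.

*Stages for Theorem 2.* Fix $\eta>0$. The values at $\lambda$ of the monomials of degree at most $t$ generate a free abelian group of rank $d_t\le(t+1)^m$. Since this growth is polynomial, some $t$ has $d_{t+1}\le(1+\eta)d_t$.

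Let $\mu$ and $\nu$ be bases of the groups for $t$ and $t+1$. Then $B$ is a constant, and independence of the $\alpha_i$ over $\mathbb Q(\lambda)$ gives $\rho>0$. For a large fixed $Q$, the cost is at most $(1+2\eta)\Delta/q$.

Using $\lceil(L+4)/\Delta\rceil$ such stages satisfies (13) with $x_0=\max(\tau,0)$. The cost per device is at most $(1+2\eta)L/q+O_\eta(1)$.

### 3) Exact unbiasedness

The last step uses randomized telescoping [25]. Put $\delta'=\delta/\sqrt K$. Device $k$ rounds $v_kG_k/\delta'$ to an adjacent integer $I_k$, independently and without bias. Let $I=\sum_kI_k$. Given the inputs, $\delta'I$ has mean $\bar G$ and variance at most $D/4$.

Draw a shared integer $J\ge0$ with $\Pr(J\ge i)=2^{-i}$. Each device sends $I_k\bmod2^{j_0+J}$, which takes $j_0+1$ bits on average.

Let $\hat I_i$ be the integer nearest to $\tilde G/\delta'$ that is congruent to $I$ modulo $2^{j_0+i}$. The server knows $\hat I_0,\dots,\hat I_J$, and outputs

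$$\hat G=\delta'\Big(\hat I_0+\sum_{i=1}^J2^i(\hat I_i-\hat I_{i-1})\Big).$$

For every input, $\hat I_i=I$ for all large $i$. The average of $\hat G$ over $J$ therefore telescopes to $\delta'I$. Hence $\mathbb E[\hat G\mid G,W]=G$.

Put $y=|I-\tilde G/\delta'|$. By (14), $\mathbb Ey^4=O(L^2)$. Also,

$$|\hat I_i-I|\le2y\,\mathbf 1\{y\ge2^{j_0+i-1}\}\le4y^2\,2^{-j_0-i}.$$

Minkowski's inequality now gives

$$\|\hat G/\delta'-I\|_2\le\sum_{i\ge1}2^{i/2}\|\hat I_i-\hat I_{i-1}\|_2=O(L2^{-j_0}).$$

This is at most $1/2$ for $j_0=\log L+O(1)$.

The three errors $\bar G-G$, $\delta'I-\bar G$ and $\hat G-\delta'I$ are orthogonal. The distortion is therefore at most $D/2+D/4+D/4=D$. This step adds $O(\log L)$ bits per device, which completes the proofs of Theorems 1 and 2.

The distribution of $(G,W)$ was used only to bound the tails of $G$. The same estimates thus hold for every fixed $(G,W)$ with $|G|\le1$, as claimed in Section V-C. ∎
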